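# Accelerated max-min methods and global error bounds for the extended horizontal linear complementarity problem under the column W-property alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu proved a two-sided global error bound for the extended horizontal linear complementarity problem (EHLCP) under the column W-property. Their convergence theorem for the max-min iteration needs a further contraction condition. Let $\kappa_p$ be the ratio of the two sides of their bound in the $p$-norm. We remove the contraction condition and strengthen the error bound by:

- introducing a relaxed max-min form in which every step is a convex problem and the violation of complementarity does not accumulate;
- solving every EHLCP with the column W-property to relative residual $\varepsilon$ in $O(\kappa_\infty^{3/2}\log(2n)\log(1/\varepsilon))$ passes over the data, with companion results for the 2-norm and the 1-norm;
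- showing that $O(\kappa_\infty)$ linear programs per bit of accuracy suffice, for any dimension and any number of blocks;
- extending the error bound to arbitrary test points, and giving computable estimates whose two sides are arbitrarily close.

## 1 Introduction

Let $M,H_1,\dots,H_m\in\mathbb R^{n\times n}$ with $m\ge1$, let $q\in\mathbb R^n$, and let $d_1,\dots,d_{m-1}\in\mathbb R^n$ be positive. The EHLCP asks for $w,x_1,\dots,x_m\ge0$ with

$$Mw=q+\sum_{i=1}^mH_ix_i,\quad w^Tx_1=0,\quad x_i\le d_i,\quad (d_i-x_i)^Tx_{i+1}=0\quad(1\le i<m).\tag{1.1}$$

Two familiar problems are special cases:

- $m=1$ gives the horizontal linear complementarity problem, which includes the standard one (LCP);
- $m=2$ and $M=H_2=I$ give the LCP with two-sided bounds.

Sznajder and Gowda [12] showed that (1.1) is uniquely solvable for all $q$ and $d_i$ exactly when $\mathcal H=\{M,H_1,\dots,H_m\}$ has the column W-property.

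Li and Wu [9] reduced (1.1) to an equation in one unknown vector. Put $H_0=M$, $x_0=-w$, $c_0=0$ and $c_i=d_1+\dots+d_i$. Define $X(y)=(X_0(y),\dots,X_m(y))$ by

$$X_0(y)=\min\{0,y\},\qquad X_m(y)=\max\{0,y-c_{m-1}\},$$
$$X_i(y)=\max\{0,\min\{y-c_{i-1},d_i\}\}\quad(0<i<m).$$

The solutions of (1.1) are the points $(x_0,\dots,x_m)=X(y^*)$ with $F(y^*)=0$, where

$$F(y)=q+\sum_{i=0}^mH_iX_i(y).$$

Let $\mathcal A$ be the set of matrices $\sum_iH_iD_i$, where the $D_i$ are nonnegative diagonal matrices with sum $I$. Under the column W-property, put

$$\underline\alpha_p=\max_{A\in\mathcal A}\|A\|_p,\qquad \overline\alpha_p=\max_{A\in\mathcal A}\|A^{-1}\|_p,\qquad \kappa_p=\underline\alpha_p\overline\alpha_p .$$

Following the approach of Chen and Xiang [5] for the LCP, [9, Theorem 4.1] gives

$$\underline\alpha_p^{-1}\|F(y)\|_p\le\|y-y^*\|_p\le\overline\alpha_p\|F(y)\|_p.\tag{1.2}$$

The iteration of Li and Wu is $y^{k+1}=y^k-M^{-1}F(y^k)$. By [9, Theorem 3.2], it converges if in addition

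$$\rho\Big(\sum_{i=1}^m|I-M^{-1}H_i|\Big)<1\quad\text{or}\quad\sum_{i=1}^m\|I-M^{-1}H_i\|<1.\tag{1.3}$$

Their computable forms of (1.2) require conditions of diagonal dominance type.

More is known for $m=1$. Projection methods that converge for every P-matrix LCP were given by Alcantara and Lee [1] and by Xiao, Zhang and Zhong [13]. The latter authors derive linear rates from error bounds. However, gradient steps on a least-squares function need on the order of $\kappa_2^2$ iterations even for linear equations. Here the problem is nonconvex, and smoothness with gradient dominance does not by itself permit acceleration [14].

Among methods that solve linear systems, that of Burke and Xu [4] takes a number of Newton steps quadratic in a P-matrix constant. Ma, Végh and Vladu [10] halve the duality gap in $O(\min\{\sqrt n(1+\hat\kappa),n^{9/8}\sqrt{1+\hat\kappa}\})$ Newton steps, where $\hat\kappa$ is the handicap; see also [7]. The handicap is a different parameter, and neither their bounds nor ours imply the other. For discounted stochastic games, a number of linear programs nearly linear in the horizon suffices [8].

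To state our result, let $N$ be the total number of nonzero entries of $H_0,\dots,H_m$. A *pass* means $O(N)$ real operations, where an elementary function counts as one operation. Put

$$\theta_p=\max_{A,A',A''\in\mathcal A}\|A^{-1}(A'-A'')\|_p\le2\kappa_p .$$

**Theorem 1.1.** *Let $\mathcal H$ have the column W-property. Let $q$, $d_i>0$ and $y^0$ be arbitrary, and let $0<\varepsilon\le1/2$.*

*(1) For $p\in\{1,2,\infty\}$, a vector $y$ with $\|F(y)\|_p\le\varepsilon\|F(y^0)\|_p$ can be computed deterministically in $O(C_p\log(1/\varepsilon))$ passes, where*

$$C_\infty=\kappa_\infty^{3/2}\log(2n),\qquad C_2=\min\{\kappa_2^2,\;n^{1/4}\kappa_2^{3/2}\},\qquad C_1=m^2\kappa_1^2\log(2n).$$

*The implied constants are absolute. No knowledge of $\overline\alpha_p$ is needed. For $p=2$, we assume that $\underline\alpha_2$ is known up to a constant factor.*

*(2) For every $k\ge1$, one linear solve with $M$ and at most $k\lceil\theta_\infty\rceil+1$ linear programs in $2n+1$ variables give a vector $y^k$ with*

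$$\|y^k-y^*\|_\infty\le2^{-k}\theta_\infty(1+\theta_\infty)\|y^0-y^*\|_\infty .$$

The main advances are the following.

- **Hypothesis.** Condition (1.3) is dropped. What remains is necessary for unique solvability for all data.
- **Acceleration.** We know of no earlier matrix-vector method for the whole class with an exponent of $\kappa_p$ below 2 and only logarithmic dependence on $n$, even for $m=1$.
- **Error bounds.** We extend (1.2) to points that satisfy none of the constraints, and we obtain computable estimates without diagonal dominance.

Section 2 develops the relaxed form. Section 3 gives the methods and proves Theorem 1.1. Section 4 treats error bounds, Section 5 gives two examples, and Section 6 concludes.

Throughout, $e=(1,\dots,1)^T$ and $t_+=\max\{0,t\}$. Maxima, minima, absolute values and inequalities are taken entrywise. We use one definition and two known lemmas.

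**Definition 1.1** [12]. $\mathcal H$ has the *column W-property* if all matrices obtained by choosing, for each $j$, the $j$th column of one of $H_0,\dots,H_m$ have nonzero determinants of the same sign.

**Lemma 1.1** [12]. *The column W-property holds if and only if every $A\in\mathcal A$ is nonsingular, and if and only if (1.1) has exactly one solution for all $q$ and $d_i>0$.*

**Lemma 1.2** ([3, Theorem 4.4]; [2, Theorem 10.34]). *Let $\varphi$ be convex with $\Lambda$-Lipschitz gradient, and let $\zeta^*$ minimize $\varphi$ over a box containing $0$. Started at $0$, the accelerated projected gradient method FISTA uses $T$ gradients and $T$ projections to find a point $\zeta$ of the box with*

$$\varphi(\zeta)-\varphi(\zeta^*)\le2\Lambda\|\zeta^*\|_2^2/T^2 .$$

From now on, $\mathcal H$ has the column W-property. In particular each $H_i$ is nonsingular, so $N\ge(m+1)n$.

## 2 The relaxed form

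Each $X_i$ acts entrywise and is nondecreasing, and $\sum_iX_i(y)=y$. For an arbitrary block vector $\mathbf x=(x_0,\dots,x_m)$, put

$$\bar{\mathbf x}=\sum_{i=0}^mx_i,\qquad r(\mathbf x)=q+\sum_{i=0}^mH_ix_i,\qquad s(\mathbf x)=\frac12\sum_{i=0}^m|x_i-X_i(\bar{\mathbf x})| .$$

The vector $s(\mathbf x)$ vanishes exactly when $\mathbf x$ is in the range of $X$, that is, when it satisfies the bounds and complementarity conditions in (1.1).

**Lemma 2.1.** *(a) For all $y,y'$ there is $A\in\mathcal A$ with $F(y)-F(y')=A(y-y')$.*

*(b) For every $\mathbf x$ there are $A',A''\in\mathcal A$ with $r(\mathbf x)-F(\bar{\mathbf x})=(A'-A'')s(\mathbf x)$.*

**Proof.** Suppose that, for each $j$, the $j$th entries of $z_0,\dots,z_m\in\mathbb R^n$ are all nonnegative or all nonpositive. Then $z_i=D_i\sum_kz_k$ for nonnegative diagonal matrices $D_i$ with sum $I$. Hence

$$\sum_iH_iz_i=A\sum_iz_i\quad\text{for some }A\in\mathcal A.\tag{2.1}$$

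Taking $z_i=X_i(y)-X_i(y')$ gives (a), which is [9, Lemma 3.2]. For (b), the vectors $x_i-X_i(\bar{\mathbf x})$ sum to zero. So their positive parts sum to $s(\mathbf x)$, and so do their negative parts. Apply (2.1) to each of these two families. $\square$

Our iterates lie in the box

$$\mathcal X=\{\mathbf x:\ x_0\le0,\ \ 0\le x_i\le d_i\ (0<i<m),\ \ x_m\ge0\}.$$

Fix a coordinate $j$. Let $\xi=(\xi_0,\dots,\xi_m)$ collect the $j$th entries of $\mathbf x$, and let $\bar\xi=\sum_i\xi_i$. For real $t$, write $X_i(t)$ for the $j$th entry of $X_i(y)$ when $y_j=t$. Define

$$U_\xi(t)=\sum_i(X_i(t)-\xi_i)_+,\qquad V_\xi(t)=\sum_i(\xi_i-X_i(t))_+ .$$

Both functions are continuous in $t$, with $U_\xi$ nondecreasing and $V_\xi$ nonincreasing. Moreover,

$$U_\xi(t)-V_\xi(t)=t-\bar\xi,\qquad s(\mathbf x)_j=U_\xi(\bar\xi)=V_\xi(\bar\xi).\tag{2.2}$$

If $\mathbf x\in\mathcal X$, both functions have range $[0,\infty)$. Given $h>0$, choose $t^\pm$ with $U_\xi(t^+)=V_\xi(t^-)=h$, and set

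$$\xi^+=\max\{\xi,X(t^+)\},\qquad \xi^-=\min\{\xi,X(t^-)\}.$$

Thus $\xi^+$ adds a total amount $h$ to the entries of $\xi$ in the order $0,1,\dots,m$, filling each to its upper bound before passing to the next. Likewise, $\xi^-$ removes a total amount $h$ in the reverse order. Both take $O(m)$ operations.

Doing this in every coordinate gives $\mathbf x^\pm\in\mathcal X$. Put

$$D_i^+=h^{-1}\operatorname{diag}(x_i^+-x_i),\qquad D_i^-=h^{-1}\operatorname{diag}(x_i-x_i^-),\qquad A^\pm=\sum_iH_iD_i^\pm .$$

Then $A^\pm\in\mathcal A$, and both matrices can be formed in one pass.

**Definition 2.1.** Let $u,v\ge0$ and $u+v\le he$. The *$h$-step* $(u,v)$ replaces each $x_i$ by $x_i+D_i^+u-D_i^-v$.

An $h$-step replaces each $\xi$ by a convex combination of $\xi$, $\xi^+$ and $\xi^-$, so it stays in $\mathcal X$. It changes the residual by exactly

$$A^+u-A^-v.\tag{2.3}$$

The next lemma is the key to the paper.

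**Lemma 2.2.** *Let $\mathbf x$ be obtained from a point $X(y)$ by any finite sequence of $h$-steps with the same $h$. Then $s(\mathbf x)\le(h/2)e$.*

**Proof.** Let $E(t)=t_++\frac h2\exp(-|t|/h)$. This function is convex and continuously differentiable, with $0\le E'\le1$.

For $t\le0$ we have $E-hE'=0$ and $E+hE'=h\exp(t/h)$. For $t\ge0$ we have $E-hE'=t-h+h\exp(-t/h)$ and $E+hE'=t+h$. Since $\exp(\tau)\ge1+\tau$, it follows that for all $t$

$$(E(t)-h)_+\le E(t)-hE'(t),\qquad \max\{E(t),t+h\}\le E(t)+hE'(t).\tag{2.4}$$

We prove by induction that, in every coordinate,

$$U_\xi(\bar\xi+t)\le E(t)\quad\text{for all }t\in\mathbb R.\tag{2.5}$$

At the starting point the left side equals $t_+$, so (2.5) holds.

For the induction step we first compute $U_{\xi^\pm}$. If $t\le t^+$, then $X(t)\le\xi^+$, so $U_{\xi^+}(t)=0$. If $t\ge t^+$, then for each $i$

$$(X_i(t)-\xi_i^+)_+=(X_i(t)-\xi_i)_+-(X_i(t^+)-\xi_i)_+ .$$

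Hence $U_{\xi^+}=(U_\xi-h)_+$. In the same way, $V_{\xi^-}=(V_\xi-h)_+$. The entries of $\xi^-$ sum to $\bar\xi-h$, so (2.2) gives

$$U_{\xi^-}(t)=(V_\xi(t)-h)_++t-\bar\xi+h=\max\{U_\xi(t),\,t-\bar\xi+h\}.$$

Assume (2.5) for $\xi$. By (2.4),

$$U_{\xi^+}(\bar\xi+t)\le E(t)-hE'(t),\qquad U_{\xi^-}(\bar\xi+t)\le E(t)+hE'(t).$$

The new point is $\xi'=(1-\lambda-\nu)\xi+\lambda\xi^++\nu\xi^-$, where $\lambda=u_j/h$ and $\nu=v_j/h$. Its entries sum to $\bar\xi+\delta$, where $\delta=h(\lambda-\nu)$. By convexity of $U_\xi(t)$ in $\xi$, and then by convexity of $E$,

$$U_{\xi'}(\bar\xi+t)\le E(t)-\delta E'(t)\le E(t-\delta).$$

This is (2.5) for $\xi'$. Finally, (2.2) and (2.5) at $t=0$ give $s(\mathbf x)_j\le E(0)=h/2$. $\square$

By Lemmas 2.1(b) and 2.2, every such point satisfies

$$\|F(\bar{\mathbf x})\|_p\le\|r(\mathbf x)\|_p+\underline\alpha_p\,h\,\|e\|_p.\tag{2.6}$$

The last term does not depend on the number of steps taken. The next lemma shows that a useful step always exists. It is used only in the analysis.

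**Lemma 2.3.** *Let $A^\pm\in\mathcal A$ and $b\in\mathbb R^n$. There are $u,v\ge0$ and $A\in\mathcal A$ such that*

$$A^+u-A^-v=b,\qquad u^Tv=0,\qquad u+v=|A^{-1}b| .$$

**Proof.** For every diagonal $D$ with $0\le D\le I$, the matrix $A^+D+A^-(I-D)$ lies in $\mathcal A$ and is therefore nonsingular. Lemma 1.1, applied with $m=1$ to the pair $(A^-,A^+)$, gives complementary $u,v\ge0$ with $A^+u-A^-v=b$. Take column $j$ of $A$ from $A^+$ if $u_j>0$, and from $A^-$ otherwise. Then $A(u-v)=b$. $\square$

## 3 The max-min iterative methods

In Methods 3.1–3.3, the matrices $A^\pm$ are recomputed at the current point before every $h$-step.

### 3.1 Steps by linear programming

**Method 3.1.** Given $y^0$ with $F(y^0)\ne0$, put $h_k=2^{1-k}\|M^{-1}F(y^0)\|_\infty$. For $k=1,2,\dots$, carry out the following phase with $h=h_k$.

1. Set $\mathbf x=X(y^{k-1})$.
2. While $r(\mathbf x)\ne0$, solve
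$$\max\{t:\ A^+u-A^-v=-t\,r(\mathbf x),\ \ u,v\ge0,\ \ u+v\le he,\ \ 0\le t\le1\}$$
and take the $h$-step $(u,v)$.
3. Set $y^k=\bar{\mathbf x}$.

**Theorem 3.1.** *Write $\theta=\theta_\infty$. The first phase solves at most $\lceil\theta\rceil+1$ linear programs, and each later phase at most $\lceil\theta\rceil$. For $k\ge1$,*

$$\|y^k-y^*\|_\infty\le2^{-k}\theta(1+\theta)\|y^0-y^*\|_\infty .$$

**Proof.** Put $\beta_k=\max_{A\in\mathcal A}\|A^{-1}F(y^{k-1})\|_\infty$. If $\beta_k=0$, phase $k$ solves no linear program.

Otherwise, by (2.3), the residual during phase $k$ is always $\gamma F(y^{k-1})$ with $0\le\gamma\le1$. Suppose $\gamma>0$, and let $\eta=\min\{\gamma,h_k/\beta_k\}$. Lemma 2.3 with $b=-\eta F(y^{k-1})$ gives a feasible point with $t=\eta/\gamma$. So the step lowers $\gamma$ by at least $\eta$, and the phase ends after at most $\lceil\beta_k/h_k\rceil$ steps.

At its end, $r(\mathbf x)=0$. Lemmas 2.1(b) and 2.2 give $F(y^k)=(A''-A')s$ with $\|s\|_\infty\le h_k/2$. Hence $\beta_{k+1}\le\theta h_{k+1}$, which bounds the length of every phase after the first.

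For $A,A'\in\mathcal A$, the identity $A^{-1}A'=I+A^{-1}(A'-A)$ gives $\|A^{-1}A'\|_\infty\le1+\theta$. Since $M\in\mathcal A$, we get $\beta_1\le(1+\theta)h_1$, which bounds the first phase. With Lemma 2.1(a) we also get $h_1\le(1+\theta)\|y^0-y^*\|_\infty$ and

$$\|y^k-y^*\|_\infty\le\beta_{k+1}\le2^{-k}\theta h_1.\qquad\square$$

The constant $\theta_\infty$ is unchanged when all $H_i$ are multiplied on the left by one nonsingular matrix. It is therefore at most twice the infimum of $\kappa_\infty$ over all such preconditioners.

### 3.2 Acceleration in the $\infty$-norm

The remaining methods solve no linear systems. For each we describe one phase, which starts from $y$ with $R=\|F(y)\|_p>0$ and halves this norm. They use two numbers

$$L\ge\underline\alpha_p,\qquad K\ge\max\{2,L\overline\alpha_p\}.$$

Let $G=\max_i|H_i|$, so that $|A|\le G$ for all $A\in\mathcal A$. Each row of $G$ is the corresponding row of $|A|$ for some $A\in\mathcal A$. Thus $\underline\alpha_\infty=\|G\|_\infty$, and for $p=\infty$ we take this value as $L$.

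We replace the linear program by a quadratic model of the potential $\Psi(a)=\sum_{l=1}^n\cosh a_l$. Quadratic models of exponential potentials over boxes appear in [6], and the diagonal scaling below follows an idea of Sidford and Tian [11] for $\ell_\infty$ regression. Lemma 2.2 is what makes these convex techniques applicable to (1.1).

**Method 3.2.** Put $\ell=\ln(2n)$, $\sigma=R/(4\ell+2)$, $h=\sigma/L$ and $\mathbf x=X(y)$. While $a=r(\mathbf x)/\sigma$ satisfies $\|a\|_\infty>2\ell$, do the following.

1. Form $B=(2L)^{-1}[A^+,-A^-]$, the weights $\omega_j=\sum_l|B_{lj}|\cosh a_l$, and
$$\varphi(\lambda)=\sum_l\big[(B\lambda)_l\sinh a_l+(B\lambda)_l^2\cosh a_l\big],\qquad\lambda\in[0,1]^{2n}.$$
2. Apply $T=\lceil8\sqrt K\rceil$ steps of FISTA to $\varphi$ in the variables $\zeta_j=\sqrt{\omega_j}\,\lambda_j$, starting at $0$.
3. With the resulting $\lambda$, take the $h$-step $(u,v)=(h/2)\lambda$.

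Return $y'=\bar{\mathbf x}$.

**Theorem 3.2.** *Method 3.2 stops after at most $\lceil16K(3\ell+2)\rceil$ $h$-steps, and hence after $O(K^{3/2}\log(2n))$ passes. Its output satisfies $\|F(y')\|_\infty\le R/2$.*

**Proof.** We have $\|B\|_\infty\le1$, so $\|B\lambda\|_\infty\le1$ on the box. Since $\exp(\tau)\le1+\tau+\tau^2$ for $|\tau|\le1$, the new scaled residual $a+B\lambda$ satisfies

$$\Psi(a+B\lambda)\le\Psi(a)+\varphi(\lambda).\tag{3.1}$$

First we bound the minimum of $\varphi$. The function $t\mapsto\ln\Psi(ta)$ is convex, so its derivative at $1$ is at least its increment over $[0,1]$. As $\|a\|_\infty>2\ell$, this gives

$$\frac{\sum_la_l\sinh a_l}{\Psi(a)}\ge\ln\frac{\Psi(a)}n\ge\|a\|_\infty-\ell\ge\frac{\|a\|_\infty}2 .$$

Apply Lemma 2.3 with $b=-\eta\,r(\mathbf x)$, where $\eta=1/(2K\|a\|_\infty)$. Then $\|u+v\|_\infty\le\overline\alpha_\infty\sigma/(2K)\le h/2$. So $\lambda=(2/h)(u,v)$ lies in the box, and $B\lambda=-\eta a$. Since $K\ge2$,

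$$\min\varphi\le-\frac{\Psi(a)}{4K}+\frac{\Psi(a)}{4K^2}\le-\frac{\Psi(a)}{8K}.\tag{3.2}$$

Next we bound the error of FISTA. No column of $B$ vanishes, so every $\omega_j$ is positive. The Cauchy–Schwarz inequality and $\|B\|_\infty\le1$ give $(B\lambda)_l^2\le\sum_j|B_{lj}|\lambda_j^2$ for all $\lambda\in\mathbb R^{2n}$. Thus the quadratic part of $\varphi$ is at most $\|\zeta\|_2^2$, and the gradient with respect to $\zeta$ is 2-Lipschitz. On the box, $\|\zeta\|_2^2\le\sum_j\omega_j\le\Psi(a)$. By Lemma 1.2, the computed $\lambda$ satisfies

$$\varphi(\lambda)-\min\varphi\le\frac{4\Psi(a)}{T^2}\le\frac{\Psi(a)}{16K}.$$

Together with (3.1) and (3.2), this shows that each $h$-step multiplies $\Psi$ by at most $1-1/(16K)$.

Initially $\Psi\le n\exp(4\ell+2)$. After $\lceil16K(3\ell+2)\rceil$ steps we would have $\Psi\le n\exp(\ell)=\frac12\exp(2\ell)$, which forces $\|a\|_\infty\le2\ell$. Each $h$-step costs $O(T)$ passes. At termination, (2.6) gives

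$$\|F(y')\|_\infty\le2\ell\sigma+Lh=(2\ell+1)\sigma=R/2.\qquad\square$$

### 3.3 The 2-norm

For small $K$ we use a direct descent step. Define

$$g(z)=\max\{0,\min_iH_i^Tz\}+\min\{0,\max_iH_i^Tz\}.$$

This is the minmod function, familiar from slope limiters, applied to $H_0^Tz,\dots,H_m^Tz$.

**Lemma 3.1.** *For every $z$ there is $A\in\mathcal A$ with $g(z)=A^Tz$. Moreover, $g_j(z)(A^Tz)_j\ge g_j(z)^2$ for all $A\in\mathcal A$ and all $j$.*

**Proof.** As $A$ ranges over $\mathcal A$, the vector $A^Tz$ ranges over the box $[\min_iH_i^Tz,\ \max_iH_i^Tz]$. The number $g_j(z)$ is the point of the $j$th interval nearest to zero. $\square$

**Method 3.3.** If $K\le\sqrt n$, repeat

$$y\leftarrow y-L^{-2}g(F(y))\tag{3.3}$$

until $\|F(y)\|_2\le R/2$, and return $y'=y$.

If $K>\sqrt n$, put $h=R/(4L\sqrt n)$, $\gamma=4L^2\sqrt n/K$ and $\mathbf x=X(y)$. While $\|r(\mathbf x)\|_2>R/4$, apply $T=\lceil2(2+K/\sqrt n)^{1/2}\rceil$ steps of FISTA, starting at $0$, to

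$$\varphi(\zeta)=\|r(\mathbf x)+[A^+,-A^-]\zeta\|_2^2+\gamma\|\zeta\|_2^2,\qquad\zeta\in[0,h/2]^{2n},$$

and take the $h$-step $(u,v)=\zeta$. Return $y'=\bar{\mathbf x}$.

**Theorem 3.3.** *Each step (3.3) multiplies $\|F\|_2^2$ by at most $1-K^{-2}$. Method 3.3 returns $y'$ with $\|F(y')\|_2\le R/2$ after $O(\min\{K^2,n^{1/4}K^{3/2}\})$ passes.*

**Proof.** Write $F=F(y)$ and $g=g(F)$. By Lemma 2.1(a), the residual after (3.3) is $F-L^{-2}Ag$ for some $A\in\mathcal A$. Lemma 3.1 gives $F^TAg\ge\|g\|_2^2$ and $\|g\|_2\ge\|F\|_2/\overline\alpha_2$. Hence

$$\|F-L^{-2}Ag\|_2^2\le\|F\|_2^2-L^{-2}\|g\|_2^2\le(1-K^{-2})\|F\|_2^2 .$$

This settles the case $K\le\sqrt n$.

Now let $K>\sqrt n$. Write $r=r(\mathbf x)$, and assume inductively that $\|r\|_2\le R$. Put $\eta=1/(8K\sqrt n)$. Lemma 2.3 with $b=-\eta r$ gives $\zeta=(u,v)\ge0$ with $\|\zeta\|_2\le\eta K\|r\|_2/L\le h/2$. This point lies in the box, so the minimizer $\zeta^*$ satisfies

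$$\varphi(\zeta^*)\le\big((1-\eta)^2+\eta/2\big)\|r\|_2^2\le(1-\eta)\|r\|_2^2 .$$

The gradient of $\varphi$ has Lipschitz constant at most $4L^2+2\gamma=\gamma(2+K/\sqrt n)$. Strong convexity gives $\gamma\|\zeta^*\|_2^2\le\varphi(0)-\varphi(\zeta^*)$. By Lemma 1.2, the computed point satisfies

$$\varphi(\zeta)\le\varphi(\zeta^*)+\tfrac\gamma2\|\zeta^*\|_2^2\le\tfrac12\big(\varphi(0)+\varphi(\zeta^*)\big)\le(1-\eta/2)\|r\|_2^2 .$$

The new squared residual is at most $\varphi(\zeta)$. So there are $O(K\sqrt n)$ $h$-steps, each costing $O(K^{1/2}n^{-1/4})$ passes. At termination, (2.6) gives $\|F(y')\|_2\le R/4+Lh\sqrt n=R/2$. $\square$

### 3.4 The 1-norm

Take $L=\|G\|_1\le(m+1)\underline\alpha_1$ and put $\mu=L/K$. By Lemma 3.1,

$$\|g(z)\|_\infty\ge\|z\|_\infty/\overline\alpha_1\ge\mu\|z\|_\infty.\tag{3.4}$$

We move one coordinate at a time. Geometrically growing steps and lazy updates are borrowed from algorithms for packing and covering problems, such as Young's [15].

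**Method 3.4.** Start with the step lengths $a=\dfrac{R}{32KLn}\,e$. Maintain

$$\sigma=4KGa>0,\qquad z_l=\max\{-1,\min\{1,F_l(y)/\sigma_l\}\},$$

and a copy $\tilde z$, initially equal to $z$. While some $j$ has $|g_j(\tilde z)|\ge3\mu/4$, make the following move.

1. Replace $y_j$ by $y_j-a_j\operatorname{sign}g_j(\tilde z)$.
2. Multiply $a_j$ by $1+1/(32K^2)$.
3. For each $l$ with $G_{lj}\ne0$, update $F_l$, $\sigma_l$ and $z_l$. Reset $\tilde z_l=z_l$ if $|z_l-\tilde z_l|>1/(4K)$.

Return $y'=y$.

**Theorem 3.4.** *Method 3.4 returns $y'$ with $\|F(y')\|_1\le R/2$ after $O(K^2\log(2n))$ passes.*

**Proof.** Consider

$$\Phi=\sum_l\max_{|t|\le1}\big(tF_l-\sigma_lt^2/2\big).$$

It is nonnegative, initially at most $R$, and nonincreasing in each $\sigma_l$. Its derivative in $F_l$ is $z_l$, which is $1/\sigma_l$-Lipschitz in $F_l$.

By Lemma 2.1(a), a move changes $F$ by $\delta=-a_j\operatorname{sign}(g_j(\tilde z))A_{\cdot j}$ for some $A\in\mathcal A$. Hence $|\delta_l|\le G_{lj}a_j\le\sigma_l/(4K)$ and $\|\delta\|_1\le La_j$. Lemma 3.1 gives $\tilde z^T\delta\le-3\mu a_j/4$. Since $\|z-\tilde z\|_\infty\le1/(4K)$ before each move, we get $z^T\delta\le-\mu a_j/2$. The change in $\Phi$ is therefore at most

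$$z^T\delta+\sum_l\frac{\delta_l^2}{2\sigma_l}\le-\frac{\mu a_j}2+\frac{\mu a_j}8=-\frac{3\mu a_j}8 .$$

So the lengths of all moves sum to at most $8R/(3\mu)$. At all times, then,

$$\|a\|_1\le\frac R{32KL}+\frac1{32K^2}\cdot\frac{8R}{3\mu}<\frac R{8KL},\qquad\|\sigma\|_1\le4KL\|a\|_1<\frac R2.\tag{3.5}$$

Each $a_j$, and hence each $\sigma_l$, thus grows by a factor of at most $4n$. In particular, each coordinate moves $O(K^2\log(2n))$ times.

At termination, (3.4) gives $\|\tilde z\|_\infty<3/4$, so $\|z\|_\infty<1$. Therefore $|F(y')|\le\sigma$, and (3.5) gives the residual bound.

Next we count resets. A move increases $\sigma_l$ by $\Delta_l=G_{lj}a_j/(8K)$, so $\Delta_l\le\sigma_l$ and $|\delta_l|\le8K\Delta_l$. It changes $z_l$ by at most

$$(|\delta_l|+\Delta_l)/\sigma_l\le9K\Delta_l/\sigma_l\le18K\ln(1+\Delta_l/\sigma_l).$$

The total variation of $z_l$ is thus at most $18K\ln(4n)$. Hence $\tilde z_l$ is reset at most $72K^2\ln(4n)$ times.

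Store all numbers $(H_i^T\tilde z)_j$. For each $j$, count how many are at least $3\mu/4$ and how many are at most $-3\mu/4$. Keep a list of the $j$ for which one count equals $m+1$; these are the eligible coordinates. Apart from resets, a move then costs a constant times the number of nonzeros in column $j$ of all the $H_i$. A reset costs a constant times the number of nonzeros in row $l$ of all the $H_i$. The total is $O(NK^2\log(2n))$. $\square$

**Proof of Theorem 1.1.** Part (2) is Theorem 3.1. For part (1), run $\lceil\log_2(1/\varepsilon)\rceil$ phases of Method 3.2, 3.3 or 3.4, stopping early if the residual vanishes.

Since $\overline\alpha_p$ is unknown, start with $K=2$. If a phase does not halve the residual within its operation bound, discard it and double $K$. Then $K$ never exceeds $2\max\{2,L\overline\alpha_p\}$. The costs of the discarded phases grow geometrically, so their sum is within a constant factor of the bound for one phase with the final $K$. $\square$

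## 4 The global error bound

The bound (1.2) applies only to points $X(y)$, which satisfy every bound and complementarity condition. The following theorem applies to all points, including the relaxed iterates of Section 3.

**Theorem 4.1.** *Let $1\le p\le\infty$ and $\mathbf x^*=X(y^*)$. For an arbitrary $\mathbf x\in\mathbb R^{(m+1)n}$, put $\delta=\sum_{i=0}^m|x_i-x_i^*|$. Then*

$$\max\big\{\underline\alpha_p^{-1}\|r(\mathbf x)\|_p,\ \|s(\mathbf x)\|_p\big\}\le\|\delta\|_p\le\overline\alpha_p\|r(\mathbf x)\|_p+(2+\theta_p)\|s(\mathbf x)\|_p .$$

*For $\mathbf x=X(y)$, this is exactly (1.2).*

**Proof.** Write $y=\bar{\mathbf x}$, $r=r(\mathbf x)$ and $s=s(\mathbf x)$. By Lemma 2.1,

$$y-y^*=A^{-1}r-A^{-1}(A'-A'')s$$

for some $A,A',A''\in\mathcal A$. Monotonicity of the $X_i$ gives $\sum_i|X_i(y)-X_i(y^*)|=|y-y^*|$. Hence $\delta\le2s+|y-y^*|$, with equality when $s=0$. This proves the upper bound and the last assertion.

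For the lower bound, fix $j$. By (2.2), $s_j\le U_\xi(y_j^*)$ if $y_j\le y_j^*$, and $s_j\le V_\xi(y_j^*)$ otherwise. Both quantities are at most $\delta_j$, so $s\le\delta$.

Finally, apply (2.1) to the positive and negative parts of the $x_i-x_i^*$. This gives $r=A_1u-A_2(\delta-u)$ with $A_1,A_2\in\mathcal A$ and $0\le u\le\delta$. The norm of this expression is convex in $u$. At a vertex of the box $[0,\delta]$, the expression equals $A_3z$ with $A_3\in\mathcal A$ and $|z|=\delta$. Therefore $\|r\|_p\le\underline\alpha_p\|\delta\|_p$. $\square$

The two sides of (1.2) differ by the factor $\kappa_p$, and any overestimate of $\overline\alpha_p$ widens this gap in proportion. In the next result, an overestimate affects only the cost, and only through its logarithm.

**Theorem 4.2.** *Let $\overline K\ge\kappa_\infty$ be known, and let $0<\varepsilon\le1/2$. For any $y$, one can compute in $O(\kappa_\infty^{3/2}\log(2n)\log(\overline K/\varepsilon))$ passes a number $\Delta$ such that*

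$$\frac\Delta{1+\varepsilon}\le\|y-y^*\|_\infty\le\frac\Delta{1-\varepsilon}.$$

*If the $H_i$ are integer matrices, one may take $\overline K=n\|G\|_\infty^n$.*

**Proof.** Use Theorem 1.1 to find $y'$ with $\|F(y')\|_\infty\le(\varepsilon/\overline K)\|F(y)\|_\infty$. By (1.2), $\|y'-y^*\|_\infty\le\varepsilon\|y-y^*\|_\infty$. The triangle inequality gives the claim for $\Delta=\|y-y'\|_\infty$.

For $A\in\mathcal A$, multilinearity shows that $\det A$ is a convex combination of the determinants in Definition 1.1. For integer data, this gives $|\det A|\ge1$. By Hadamard's inequality, each cofactor of $A$ is at most $\|G\|_\infty^{n-1}$ in modulus. Hence $\overline\alpha_\infty\le n\|G\|_\infty^{n-1}$. $\square$

## 5 Examples

**Example 5.1.** Let $n$ be a multiple of 3, and let $S$ be a permutation matrix all of whose cycles have length 3. Take $m=2$, $M=H_2=I$ and $H_1=I+3S$.

Every $A\in\mathcal A$ has the form $I+3SD$ with $D$ diagonal and $0\le D\le I$. The matrix $(SD)^3$ is nonnegative and diagonal, and

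$$A^{-1}=\big(I-3SD+9(SD)^2\big)\big(I+27(SD)^3\big)^{-1}.$$

So the column W-property holds, with $\overline\alpha_p\le13$ and $\kappa_p\le52$ for all $n$. By Theorem 1.1, the problem is solved in nearly linear time.

Condition (1.3) fails here, as do the hypotheses of the computable bounds in [9, Theorems 4.2 and 4.3]. Damping does not restore stability. Take $d_1=2e$ and $q=-4e$, so that $y^*=e$. Near $y^*$, the iteration $y\leftarrow y-\tau M^{-1}F(y)$ has error matrix $I-\tau H_1$. Since $H_1$ has eigenvalues with real part $-1/2$, the solution is an unstable fixed point for every $\tau>0$.

**Example 5.2.** The one-step factor of (3.3) has the best possible order among rules that choose the step from the matrices and the current residual alone. Let $m=1$, $0<t\le1$ and

$$M=\begin{pmatrix}t&0\\1&1\end{pmatrix},\qquad H_1=\begin{pmatrix}t&0\\-1&1\end{pmatrix}.$$

Then $1/t\le\kappa_2\le3/t$. Suppose a rule takes the step $z$ when $F(y)=(1,0)^T$. By choosing $y_1$ very negative or very positive, and $q$ accordingly, the new residual can be made either of $(1+tz_1,\ z_2\pm z_1)^T$. The larger squared norm is at least

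$$(1+tz_1)^2+z_1^2\ge\frac1{1+t^2}\ge1-\frac9{\kappa_2^2}.$$

The $h$-steps are not rules of this kind, because $A^\pm$ depend on the current point.

## 6 Conclusion

The column W-property alone suffices for globally and linearly convergent max-min methods, and the constants of the global error bound control their cost. The relaxed form gives the exponent $3/2$ for sparse matrix operations and the exponent $1$ for linear programming steps.

The bounds count exact real operations. They are not polynomial in the input length, since $\kappa_p$ can be exponentially large. We have not tested the methods numerically, and where (1.3) holds the simpler iteration of [9] may be faster. It remains open whether the exponent $3/2$ is optimal and whether the factor $n^{1/4}$ in the 2-norm can be removed.

## References

1. J. H. Alcantara and C.-p. Lee, Global convergence and acceleration of projection methods for feasibility problems involving union convex sets, arXiv preprint, 2022.
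2. A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.
3. A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009), 183–202.
4. J. Burke and S. Xu, Complexity of a noninterior path-following method for the linear complementarity problem, *J. Optim. Theory Appl.* 112 (2002), 53–76.
5. X. Chen and S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.* 106 (2006), 513–525.
6. M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, FOCS 2017.
7. M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701.
8. T. D. Hansen, P. B. Miltersen and U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, *J. ACM* 60 (2013).
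9. C.-X. Li and S.-L. Wu, Max-min iterative methods and global error bounds for the extended horizontal linear complementarity problem, arXiv:2509.14491.
10. H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
11. A. Sidford and K. Tian, Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow, FOCS 2018.
12. R. Sznajder and M. S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, *Linear Algebra Appl.* 223/224 (1995), 695–715.
13. L. Xiao, W. Zhang and J. Zhong, A safeguarded projected-gradient framework for complementarity constrained least squares problems, arXiv:2607.20786.
14. P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak–Łojasiewicz functions, COLT 2023.
15. N. E. Young, Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs, arXiv:1407.3015.
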